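# Influence Maximization for Arbitrary Utilities of the Realized Audience

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence maximization (IM) and its diversified variants judge a seed set by expected spreads. A campaign runs once, however, and a utility of the audience it actually reaches is in general not submodular in the seeds. We show that such utilities can still be approximated in the Independent Cascade model. For every non-decreasing utility of a submodular audience score, we obtain the ratio $1-1/e-\epsilon$, up to a constant rescaling of the score and an inverse-polynomial additive error. The ratio is optimal and some rescaling is necessary. We then evaluate the three utilities of audience-diversified IM on the realized cascade. For CES with exponent $\rho$, the best ratio is $2^{-\Theta(1/\rho)}$, and the threshold is exactly $(1-1/e)^2$ at $\rho=1/2$. For Perfect Complements and Cobb-Douglas with $C$ communities, we obtain $C^{-O(C)}$ and prove that beating $(1-1/e)^C$ is NP-hard. The main tool is a greedy exchange inequality for the moment generating function of a cascade.

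## I. Introduction

An advertiser in a social network pays $k$ users and hopes that they start a large cascade. Kempe et al. [2] showed that greedy selection achieves a $1-1/e$ fraction of the best expected spread. To favor balanced audiences, Zhang [1] introduced Audience-Diversified IM (ADIM), which combines the expected spreads in several communities through a utility function from economics.

One stated purpose of ADIM is to lower the risk of a campaign. Yet it applies the utility *after* taking expectations, so it cannot see what happens in a single run. Two basic goals require the opposite order.

**Realized Balance.** Two communities may have equal expected spreads although they are almost never reached together. Chowdhary et al. [3] observed such hidden imbalance in real networks and proposed a heuristic to reduce it.

**Realized Size.** A topic may pay off only if it passes a tipping point [4]. The objective is then the probability of a large cascade, or more generally the expectation of a non-concave utility.

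Neither objective is submodular. In this paper, we give approximation guarantees for both on arbitrary directed networks.

Let $X_S$ be the size of the cascade from $S$, or any monotone submodular score of it. Our main result (Theorem 3) is that for each $\epsilon$ there is a constant $K$ with the following property. For *every* non-decreasing utility $u$ with values in $[0,1]$, we can find $k$ seeds $S$ in time polynomial in the network size and $1/\delta$ such that
$$\mathbb E\,u(KX_S)\ \ge\ (1-1/e-\epsilon)\max_{|O|=k}\mathbb E\,u(X_O)-\delta .$$
For example, if some $k$ seeds reach $t$ users with probability $p$, then ours reach $t/K$ users with probability $(1-1/e-\epsilon)p-\delta$. The same $K$ works even when $p$ is polynomially small.

For convex exponential utilities, we find the exact best rescaling, $e/(e-1)$. For the three utilities of [1] on the realized audience, we obtain ordinary approximation ratios with no rescaling. We complement each result with a hardness bound.

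## II. Related Work

**Influence Maximization.** The expectation of a monotone submodular function of the active set is submodular in the seeds [2], [5]. This handles concave utilities, but not thresholds, convex utilities or complementary communities.

**Audience Diversification.** ADIM [1] and most work on fair IM [6], [7], [8] optimize a function of expected spreads. With a fixed number of communities, the max-min version has ratio $1-1/e-\epsilon$ [9]; see [10] for recent progress. Theorem 1 shows that the ratio of the realized version must decay exponentially in $C$.

The closest work in its objective is [3]. Its $\beta$-fairness at $\beta=1/2$ equals our Perfect Complements objective for two communities, and it is optimized there by a local search heuristic. Theorem 5 gives a constant ratio for this objective.

**Non-linear Utilities.** Zhang et al. [4] minimize the number of seeds needed to reach a target with a given probability. Their error depends on how well the cascade concentrates, whereas we assume no concentration. Li and Deshpande [11] treat general utilities of sums of independent weights. Work on conditional value at risk [12], [13], [14] concerns the lower tail and obtains guarantees for portfolios of solutions. We know of no earlier guarantee for general monotone utilities of a cascade.

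**Techniques.** The weights $(1-1/k)^{k-i}$ in Algorithm 1 come from the distorted greedy method [15], [16]. There they multiply the objective, while here they scale the random variable inside a non-linear functional. Lemma 3 is a cascade version of the Hoffmann-Jørgensen inequality [17]; Hutchcroft [18] uses a similar bound for percolation clusters. Lemma 4 is in the spirit of the tree-graph inequalities [19].

## III. Problem Formulation

### A. Utility Influence Maximization (UIM)

**Independent Cascade (IC).** Let $G=(V,E)$ be a directed network with $n=|V|$. Each edge $e$ is *live* independently with probability $p_e$. The audience $R(S)$ is the set of nodes reachable from $S$ along live edges, including $S$. All results in this paper are for this model.

**Audience Score.** A *score* is a monotone submodular function $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, such as $f(W)=|W|$. We write
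$$X_S=f(R(S)),\qquad J_S=\max_{s\in S}X_{\{s\}},\qquad J_\emptyset=0 .$$
Scores and utilities are given by value oracles. Throughout, $O$ denotes an arbitrary set of $k$ seeds.

**Definition 1 (UIM).** *Given $G$, $k$, a score $f$ and a non-decreasing $u:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, maximize $\mathbb E\,u(X_S)$ over $|S|=k$. A solution $S$ has ratio $c$ at scale $K$ if $\mathbb E\,u(KX_S)\ge c\,\mathbb E\,u(X_O)$ for all $O$.*

### B. Realized Audience-Diversified IM (RADIM)

Let $V_1,\dots,V_C$ be non-empty, possibly overlapping communities with weights $\alpha_c>0$. Let $Y(S)$ be the random vector with entries $Y_c(S)=\alpha_c|R(S)\cap V_c|$. The utilities of [1] are:

- **Constant Elasticity of Substitution (CES):** $F(y)=(\sum_c y_c^\rho)^{1/\rho}$ with $0<\rho\le1$.
- **Perfect Complements:** $F(y)=\min_c y_c$.
- **Cobb-Douglas:** $F(y)=\prod_c y_c^{1/C}$.

**Definition 2 (RADIM).** *Given $G$, $k$ and one of these utilities $F$, maximize $\mathbb E\,F(Y(S))$ over $|S|=k$.*

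ADIM maximizes $F(\mathbb E\,Y(S))$ instead, and its optimum can be very poor for RADIM. Take $k=1$ and two disjoint communities of size $N$ with unit weights. Each has an outside hub that surely activates all of it. A node $s$ activates each hub with probability $2/N$, and a node $s'$ surely activates one member of each community. Under Perfect Complements or Cobb-Douglas, ADIM prefers $s$ (value 2 against 1). The realized values are $4/N$ for $s$ and 1 for $s'$.

## IV. Algorithms

Table I lists our results. The algorithms estimate expectations by simulation and succeed with high probability. An output with fewer than $k$ seeds is padded arbitrarily.

**Table I. Approximation results for UIM and RADIM.**

| Utility | Guarantee | NP-hard to beat |
|---|---|---|
| Any non-decreasing $u$ (additive error $\delta$) | $1-1/e-\epsilon$ at scale $K(\epsilon)$ | $1-1/e$ at any constant scale |
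| $e^{\theta x}$, $\theta>0$ | $1-\epsilon$ at scale $e/(e-1)$ | scale $e/(e-1)$ |
| CES | $2^{-O(1/\rho)}$ | $(1-1/e)^{1/\rho}$ |
| CES, $\rho=1/2$ | $(1-1/e)^2-\epsilon$ | $(1-1/e)^2$ |
| Complements, Cobb-Douglas | $C^{-O(C)}$ | $(1-1/e)^C$ |

We begin with the limits.

**Theorem 1.** *For every $\epsilon>0$, each of the following is NP-hard to achieve.*

1. *Ratio $1-1/e+\epsilon$ for UIM at any constant scale, even with $f(W)=|W|$ and a threshold utility.*
2. *Ratio $\epsilon$ for UIM at any constant scale $K<e/(e-1)$, even with a threshold or exponential utility.*
3. *Ratio $(1-1/e)^{1/\rho}+\epsilon$ for RADIM with CES.*
4. *Ratio $(1-1/e)^C+\epsilon$ for RADIM with Perfect Complements or Cobb-Douglas, for each fixed $C$.*

### A. Utility Influence Maximization

For $W,T\subseteq V$, let $R_{G-W}(T)$ be the set reached from $T\setminus W$ by live paths avoiding $W$. Define the random gain
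$$D_T(W)=f\big(W\cup R_{G-W}(T)\big)-f(W).$$
To *explore* $S$ means to reveal all edges whose tail lies in $R(S)$.

**Lemma 1.** *For every outcome of the edges, $D_T(W)$ is non-increasing in $W$, and $D_T(\emptyset)=X_T$. Moreover, $X_{S\cup T}=X_S+D_T(R(S))$. Given the exploration of $S$, the unrevealed edges are independent and keep their original probabilities.*

**Exponential Utility.** The classical greedy analysis finds a seed that closes a $1/k$ fraction of the gap to the optimum. Our replacement compares exponential moments at two slightly different parameters.

**Lemma 2.** *For all $S\subseteq V$ and $\theta\ge0$,*
$$\frac1k\sum_{o\in O}\mathbb E\,e^{\theta X_{S\cup\{o\}}}\ \ge\ \mathbb E\,e^{(1-1/k)\theta X_S}\cdot\big(\mathbb E\,e^{\theta X_O}\big)^{1/k}.$$

The lemma suggests raising the parameter after each selection. Algorithm 1 does so for any functional $\Gamma$ of the distribution of a non-negative random variable.

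> **Algorithm 1** ANNEALED-GREEDY$(\Gamma,f,k)$
> 1. Set $S_0=\emptyset$ and $a_i=(1-1/k)^{k-i}$, with $a_k=1$.
> 2. For $i=1,\dots,k$, choose $v\in V$ maximizing $\Gamma(a_iX_{S_{i-1}\cup\{v\}})$, and set $S_i=S_{i-1}\cup\{v\}$.
> 3. Output $S_k$.

**Theorem 2.** *Let $\theta>0$ and $\Gamma(Z)=\ln\mathbb E\,e^{\theta Z}$. In time $\mathrm{poly}(n,e^{\theta f(V)},1/\epsilon)$, Algorithm 1 finds $S$ such that, for all $O$,*
$$\mathbb E\,e^{\theta X_S}\ \ge\ (1-\epsilon)\,\mathbb E\,e^{(1-1/e)\theta X_O}.$$

Truncating the score turns this into a bound on tail probabilities.

**Corollary 1.** *Fix $0<\kappa<1-1/e$. Given $t,r>0$ such that $\Pr[X_O\ge t]\ge r$ for some $O$, we can find $S$ in time $\mathrm{poly}(n,1/r)$ with*
$$\Pr[X_S\ge\kappa t]\ \ge\ (r/4)^{(1-\kappa)/(1-1/e-\kappa)} .$$
*In particular, we can achieve $\Pr[X_S\ge t/2]\ge(r/4)^4$.*

**Arbitrary Utility.** Corollary 1 loses a power of the probability. The next lemma recovers that power at a constant cost in scale, unless a single seed is responsible for much of the cascade.

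**Lemma 3.** *For $s>0$ and every integer $j\ge1$,*
$$\Pr[X_O\ge2js,\ J_O\le s]\ \le\ \Pr[X_O\ge s]^j .$$

The utility of $O$ therefore has three sources: its typical score, large cascades from single seeds, and rare joint successes of many seeds. Corollary 1 handles the third. The first two fit into one submodular function, which we now define.

Given $0<\epsilon<1/2$, put $\eta=\epsilon/3$. Let $j$ be the least integer with $2\cdot8^4(1-\eta)^{j-8}\le\eta$, and put $L=2j$ and $K=2L/\eta$. For $t\ge0$, let $u_t=u(2Lt)$ and
$$g_t(S)=\mathbb E\Big[u_t\min\{1,X_S/t\}+\big(u(LJ_S)-u_t\big)_+\Big],$$
where the minimum is read as 1 when $t=0$. We search for $t$ in
$$\mathcal T=\{2^if(\{v\}):\ v\in V,\ f(\{v\})>0,\ i=0,\dots,\lfloor\log_2n\rfloor\}.$$

> **Algorithm 2** UTILITY-GREEDY$(u,f,k,\epsilon,\delta)$
> 1. For each $t\in\mathcal T\cup\{0\}$, run $k$ steps of ordinary greedy on $g_t$.
> 2. For each $t\in\mathcal T$ and each $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge\delta/2$, run the algorithm of Corollary 1 with $\kappa=1/2$.
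> 3. Among all sets found, output one with the largest estimate of $\mathbb E\,u(KX_S)$.

**Theorem 3.** *For every $0<\epsilon<1/2$ there is $K=O(\epsilon^{-2}\log(1/\epsilon))$ such that the following holds. For every network, score and non-decreasing $u:\mathbb R_{\ge0}\to[0,1]$, we can find $S$ in time $\mathrm{poly}(n,1/\delta)$ with $|S|=k$ and*
$$\mathbb E\,u(KX_S)\ \ge\ (1-1/e-\epsilon)\max_{|O|=k}\mathbb E\,u(X_O)-\delta .$$

An unbounded $u$ can be truncated at $u(f(V))$ and normalized. The term $\delta$ can be absorbed into $\epsilon$ whenever the optimum is at least $u(f(V))/\mathrm{poly}(n)$.

### B. Realized Audience-Diversified IM

**CES.** The function $f(W)=\sum_c(\alpha_c|W\cap V_c|)^\rho$ is a score, and the realized CES utility is $X_S^{1/\rho}$. Thus Theorem 3 applies, and homogeneity converts the scale into a ratio. For $\rho=1/2$, the value used in the experiments of [1], Algorithm 1 with a mean-variance functional is optimal.

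**Theorem 4.** *There is an absolute constant $K$ such that, for every fixed $\rho\in(0,1]$ and any number of communities, RADIM with CES has a polynomial-time $\frac12K^{-1/\rho}$ approximation. For $\rho=1/2$, it has a polynomial-time $(1-1/e)^2-\epsilon$ approximation.*

**Perfect Complements and Cobb-Douglas.** Here it matters which communities are reached through the same seed. For $B\subseteq\{1,\dots,C\}$, let $F_B(y)$ be $\min_{c\in B}y_c$ or $\prod_{c\in B}y_c^{1/C}$, respectively. For any partition of the communities into blocks $B_1,\dots,B_r$,
$$F(y)=\int\prod_{i=1}^r\mathbf 1[F_{B_i}(y)>t_i]\,d\mu(t).\tag{1}$$
For Cobb-Douglas, $\mu$ is Lebesgue measure on $\mathbb R_{\ge0}^r$. For Perfect Complements, we set $t_1=\dots=t_r$ and integrate over their common value in $\mathbb R_{\ge0}$.

Let $b_c$ be the least $x\ge0$ with $\Pr[Y_c(O)>x]\le1/2$. A *pattern* $\pi$ is a partition in which some singleton blocks $\{c\}$ with $b_c>0$ are marked *typical*. All other blocks are *viral*. Define
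$$T_B(t,S)=\begin{cases}\Pr[\,\exists s\in S:\ F_B(Y(\{s\}))>t\,]&B\text{ viral},\\[2pt] \mathbf 1[F_B(b)>t]\cdot\mathbb E\min\{1,Y_c(S)/b_c\}&B=\{c\}\text{ typical},\end{cases}$$
$$U_\pi(S_1,\dots,S_r)=\int\prod_{i=1}^rT_{B_i}(t_i,S_i)\,d\mu(t).$$
Each $T_B$ is monotone and submodular in $S$ and non-increasing in $t$. The functions $U_\pi$ bound the objective from both sides.

**Lemma 4.** *For every pattern $\pi$ and all $S_1,\dots,S_r$,*
$$\mathbb E\,F\big(Y(S_1\cup\dots\cup S_r)\big)\ge U_\pi(S_1,\dots,S_r).$$
*Conversely,*
$$\mathbb E\,F(Y(O))\le(3C+1)\,2^C\sum_\pi U_\pi(O,\dots,O).$$

We enumerate $b$ and $\pi$, and choose the sets $S_i$ one after another by greedy selection.

**Theorem 5.** *For every fixed $C\ge2$, RADIM with Perfect Complements or Cobb-Douglas has a polynomial-time $C^{-O(C)}$ approximation.*

**Time Complexity.** Algorithm 1 evaluates $\Gamma$ at most $kn$ times. Algorithm 2 makes $O(n\log n\log(1/\delta))$ greedy runs, and each evaluation uses $\mathrm{poly}(n,1/\delta)$ simulations. Theorem 4 takes time $n^{O(1/\rho)}$ times a polynomial in the input size, and Theorem 5 takes time $n^{O(C)}$ for fixed $C$. We have not optimized these exponents or the constant $K$.

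## V. Conclusion

In the IC model, the ratio $1-1/e$ extends from expected spread to every monotone utility of the realized score, at a constant cost in scale and with an inverse-polynomial additive error. The three diversity utilities also remain approximable when they are evaluated on the realized audience.

Several questions remain open. We do not know the best scale in Theorem 3, or the exact CES ratio for $\rho\notin\{1/2,1\}$. For Perfect Complements and Cobb-Douglas, our bounds differ by a factor of $\log C$ in the exponent. Finally, our proofs use the independence of edges and do not cover the Linear Threshold model.

## Appendix

A random variable or event is *increasing* if making more edges live cannot decrease it. We use three standard facts.

- **Harris inequality [20].** Increasing functions of independent edges have non-negative covariance. Hence $\mathbb E\prod_iZ_i\ge\prod_i\mathbb E Z_i$ for non-negative increasing $Z_i$.
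- **BK inequality [21].** The probability that increasing events $A_1,\dots,A_r$ are certified by pairwise disjoint sets of live edges is at most $\prod_i\Pr[A_i]$.
- **Greedy bound [22].** For non-negative monotone submodular $g$, running $k'$ greedy steps gives value at least $(1-e^{-k'/k})g(O)$. An additive error $\delta$ in each evaluation costs at most $2k'\delta$.

We write $q=1-1/k$ and $\bar a=\frac1k\sum_{i=1}^ka_i=1-q^k\ge1-1/e$. Note that $a_{i-1}=qa_i$.

### A. Proof of Theorem 1

Fix a small $\xi>0$. Given $k$ and a family of subsets of an $m$-element universe, it is NP-hard to distinguish the following cases [23]:

- **YES:** some $k$ sets cover every element.
- **NO:** any $k$ sets cover at most $(1-1/e+\xi)m$ elements.

By duplicating elements, we may assume that $m$ is large and $k\le\xi m$. Put $\zeta=1-1/e+2\xi$.

**Parts 2 and 3.** Create a node for each set and each element, with an edge of probability 1 from each set to each of its elements. In the YES case, some $k$ seeds activate all $m$ elements. In the NO case, any $k$ seeds activate at most $\zeta m$ nodes.

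For Part 2, choose $\xi$ with $K\zeta<1$ and let $f(W)=|W|$. Take $u(x)=\mathbf 1[x\ge m]$, or $u(x)=e^{\theta x}$ with $\theta m$ a large constant. For Part 3, make each element a community of weight 1. The CES utility is then the number of active elements raised to the power $1/\rho$.

**Parts 1 and 4.** We need a large audience that cannot be obtained by seeding a hub directly. Let $N=m^7$, $\gamma=\xi/(2m)$ and $p=(1+\gamma)/N$. Take $C$ disjoint complete digraphs on $N$ nodes with edge probability $p$. Each is a community of weight 1. In each copy, identify $m$ nodes with the universe. Each set node has edges of probability 1 to its elements in every copy.

Fix a seed set and a copy. Let $A$ consist of the nodes in that copy that are seeds or out-neighbors of seeded set nodes. Then $|A|\le2m$ always, and $|A|\le\zeta m$ in the NO case. In the YES case, the covering seeds give $|A|=m$ in every copy.

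A cascade needs to test each pair of nodes in at most one direction. So the audience in the copy is distributed as the union of the components of the undirected random graph $G(N,p)$ that meet $A$.

We have $\gamma\to0$ and $\gamma^3N\to\infty$. By [24], with probability $1-o(1)$, the largest component has $(2+o(1))\gamma N=(1+o(1))\xi m^6$ nodes and every other component has at most $N^{2/3}$. The smaller components contribute at most $2mN^{2/3}=o(m^6)$ nodes. Given its size, the largest component is a uniformly random subset, so it meets $A$ with probability
$$1-e^{-\xi|A|/m}+o(1).\tag{2}$$

For Part 1, take $C=1$ and $u(x)=\mathbf 1[x\ge\xi m^6/2]$. At any constant scale, the ratio of the NO value to the YES value is at most
$$\frac{1-e^{-\xi\zeta}}{1-e^{-\xi}}+o(1),\tag{3}$$
and the fraction tends to $1-1/e$ as $\xi\to0$.

For Part 4, we must also bound the contribution of the exceptional outcomes. Let $s=\lceil8\gamma N\rceil$. If a copy has at least $s$ active nodes, then its first $s$ active nodes activate at least $s-|A|$ nodes outside $A$. The number they activate is dominated by $\mathrm{Bin}(N,1-(1-p)^s)$, whose mean is $(1-3\gamma+o(\gamma))s$. Since $|A|=o(\gamma s)$, the Chernoff bound gives probability $e^{-\Omega(\gamma^2s)}=e^{-\Omega(m^4)}$.

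Thus each $Y_c/(\xi m^6)$ is bounded by a constant outside an exponentially unlikely event. With probability $1-o(1)$, it is within $o(1)$ of an indicator whose mean is (2). The copies are independent, and both utilities are continuous, homogeneous, and equal to the product on $\{0,1\}^C$. Hence $\mathbb E F(Y)/(\xi m^6)$ is the product of (2) over the copies, up to $o(1)$. The gap is therefore the $C$-th power of (3). ∎

### B. Proof of Lemma 1

Let $W\subseteq W'$, $Q=R_{G-W}(T)$ and $Q'=R_{G-W'}(T)$. Then $Q'\subseteq Q$. Submodularity and monotonicity give
$$f(W'\cup Q')-f(W')\le f(W\cup Q')-f(W)\le f(W\cup Q)-f(W).$$
No live edge leaves $R(S)$, so a live path ending outside $R(S)$ avoids it entirely. This proves the identity for $X_{S\cup T}$. Finally, an exploration outcome with audience $W$ is determined by the edges with tail in $W$, which are independent of the other edges. ∎

### C. Proof of Lemma 2

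For a fixed set $W$, put $h(W)=\mathbb E\,e^{\theta D_O(W)}$ and $h_o(W)=\mathbb E\,e^{\theta D_{\{o\}}(W)}$. By Lemma 1, these functions are non-increasing in $W$.

Explore the seeds of $O$ one at a time in $G-W$. When we come to $o$, the set $W'$ consisting of $W$ and the nodes reached so far contains $W$. The gain of $o$ thus has conditional exponential moment $h_o(W')\le h_o(W)$. It follows that
$$h(W)\le\prod_{o\in O}h_o(W).$$

Now let $H=h(R(S))$. By Lemma 1 and the AM-GM inequality,
$$\frac1k\sum_{o}\mathbb E\,e^{\theta X_{S\cup\{o\}}}=\mathbb E\Big[e^{\theta X_S}\,\frac1k\sum_oh_o(R(S))\Big]\ \ge\ \mathbb E\big[e^{\theta X_S}H^{1/k}\big]=:P .$$

Given the exploration of $S$, the conditional mean of $e^{\theta X_{S\cup O}}$ is $e^{\theta X_S}H$. Also, $H^{-q}$ is an increasing function of the live edges, because $R(S)$ is increasing and $h$ is non-increasing. The Harris inequality and $X_{S\cup O}\ge X_O$ give
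$$P=\mathbb E\big[e^{\theta X_{S\cup O}}H^{-q}\big]\ \ge\ \mathbb E\,e^{\theta X_O}\cdot\mathbb E\,H^{-q}.$$
By Hölder's inequality,
$$\mathbb E\,e^{q\theta X_S}=\mathbb E\Big[\big(e^{\theta X_S}H^{1/k}\big)^{q}\big(H^{-q}\big)^{1/k}\Big]\le P^{q}\big(\mathbb E\,H^{-q}\big)^{1/k}\le\frac{P}{(\mathbb E\,e^{\theta X_O})^{1/k}} .$$
Rearranging proves the lemma. ∎

### D. Proof of Theorem 2 and Corollary 1

With exact evaluations, Lemma 2 at parameter $a_i\theta$ gives
$$\Gamma(a_iX_{S_i})\ge\Gamma(a_{i-1}X_{S_{i-1}})+\tfrac1k\Gamma(a_iX_O).$$
Sum over $i$. Since $\Gamma(0)=0$ and $a\mapsto\Gamma(aX_O)$ is convex and non-decreasing,
$$\Gamma(X_{S_k})\ge\frac1k\sum_i\Gamma(a_iX_O)\ge\Gamma(\bar aX_O)\ge\Gamma\big((1-1/e)X_O\big).$$
The sampled variables lie in $[1,e^{\theta f(V)}]$. So every value of $\Gamma$ can be estimated within $\epsilon/(2k)$ in the stated time, and the total loss is at most $\epsilon$. This proves Theorem 2.

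For Corollary 1, use the score $\min\{1,f/t\}$ and write $\hat X_S=\min\{1,X_S/t\}$. Choose $\theta$ with $e^{(1-1/e-\kappa)\theta}=4/r$, so that $e^\theta=\mathrm{poly}(1/r)$. Theorem 2 with $\epsilon=1/2$ gives
$$2e^{\kappa\theta}=\frac r2\,e^{(1-1/e)\theta}\ \le\ \mathbb E\,e^{\theta\hat X_S}\ \le\ e^{\kappa\theta}+e^\theta\Pr[X_S\ge\kappa t].$$
Hence $\Pr[X_S\ge\kappa t]\ge e^{-(1-\kappa)\theta}$, which is the claimed bound. At $\kappa=1/2$, its exponent is less than 4. ∎

### E. Proof of Lemma 3

Explore the seeds of $O$ in a fixed order and divide them into consecutive groups. Close a group as soon as its total gain in score is at least $s$.

Suppose a group starts with audience $W$. It can close only if $D_O(W)\ge s$. By Lemma 1, this has conditional probability at most $\Pr[X_O\ge s]$. So at least $j$ groups close with probability at most $\Pr[X_O\ge s]^j$.

If $J_O\le s$, each seed gains at most $s$. Each closed group then gains less than $2s$, and the unfinished group gains less than $s$. Thus $X_O\ge2js$ requires at least $j$ closed groups. ∎

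### F. Proof of Theorem 3

We analyze Algorithm 2. Let $\mathrm{OPT}=\mathbb E\,u(X_O)$, and let $\mathrm{ALG}$ be the largest value of $\mathbb E\,u(KX_S)$ among the sets found in Steps 1 and 2.

Every positive value $x=f(W)$ lies in $[f(\{v\}),nf(\{v\})]$, where $v$ is the best single node of $W$. Hence $\mathcal T$ contains a point of $(x/2,x]$.

Let $b$ be the least $x\ge0$ with $\Pr[X_O>x]\le1-\eta$. Then $b$ is a value of $f$, and $\Pr[X_O\ge b]\ge1-\eta$. Choose $t\in\mathcal T\cap(b/2,b]$, or $t=0$ if $b=0$. Put
$$Z=\max\{b,J_O\},\qquad A=\mathbb E\max\{u_t,\,u(LJ_O)\}\ \ge\ \mathbb E\,u(LZ).$$

**Typical scores and single seeds.** For each outcome of the edges, $S\mapsto X_S$ is monotone and submodular, and so is its truncation. The second term in $g_t$ is a maximum of non-negative weights over $s\in S$. Hence $g_t$ is monotone and submodular. Since $\Pr[X_O\ge t]\ge1-\eta$, we have $g_t(O)\ge(1-\eta)A$.

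We claim that $g_t(S)\le\mathbb E\,u(KX_S)+\eta u_t$ for every $S$. There are two cases for each outcome.

- If $X_S\ge\eta t$, then $KX_S\ge\max\{2Lt,LJ_S\}$. So $u(KX_S)\ge\max\{u_t,u(LJ_S)\}$, which bounds the integrand of $g_t$.
- If $X_S<\eta t$, the first term of the integrand is at most $\eta u_t$ and the second is at most $u(KX_S)$.

Since $u_t\le A$, the greedy bound gives
$$\mathrm{ALG}\ \ge\ (1-1/e)(1-\eta)A-\eta A-\delta\ \ge\ (1-1/e-2\eta)A-\delta.\tag{4}$$

**Joint successes of many seeds.** For $z\in(0,1)$, let $x_z$ be the least value of $f$ with $u(x_z)>z$. Levels $z$ with no such value contribute nothing to OPT, and we ignore them. We have
$$\Pr[u(X_O)>z]\ \le\ \Pr[u(LZ)>z]+\Pr[X_O\ge x_z>LZ].$$
The last term is zero unless $z\in I:=\{z:x_z>Lb\}$. For $z\in I$, put $r_z=\Pr[X_O\ge x_z/L]$, and note that $r_z\le1-\eta$. Lemma 3 with $s=x_z/L$ bounds the last term by $r_z^j$. Integrating over $z$,
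$$\mathrm{OPT}\le A+\int_Ir_z^j\,dz.\tag{5}$$

Consider $z\in I$ with $r_z\ge\delta$. Let $y$ be the least value of $f$ that is at least $x_z/L$. Step 2 tries some $t'\in(y/2,y]$ and some $r\in(r_z/2,r_z]$. For this pair, $\Pr[X_O\ge t']\ge r$. So Corollary 1 yields a set $S$ with
$$\Pr[X_S\ge x_z/(4L)]\ge(r_z/8)^4 .$$
Since $K\ge4L$ and $u(x_z)>z$, it follows that $\mathrm{ALG}\ge z(r_z/8)^4$.

Levels with $r_z<\delta$ contribute at most $\delta$ to the integral in (5). For the others, use $r_z^j\le(1-\eta)^{j-8}r_z^8$. This gives
$$\int_Ir_z^j\,dz\ \le\ \delta+(1-\eta)^{j-8}\int_0^\infty\min\Big\{1,\Big(\frac{8^4\,\mathrm{ALG}}z\Big)^2\Big\}dz .$$
The last integral equals $2\cdot8^4\,\mathrm{ALG}$. By the choice of $j$, (5) becomes
$$\mathrm{OPT}\le A+\eta\,\mathrm{ALG}+\delta.\tag{6}$$

**Combining the bounds.** From (4) and (6),
$$(1+\eta)\,\mathrm{ALG}\ge(1-1/e-2\eta)\,\mathrm{OPT}-2\delta .$$
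Hence $\mathrm{ALG}\ge(1-1/e-\epsilon)\mathrm{OPT}-2\delta$. The estimates in Step 3 lose at most another $\delta$. Running the algorithm with $\delta/3$ in place of $\delta$ completes the proof. ∎

### G. Proof of Theorem 4

Normalize the CES score so that $f(V)=1$. Some node has score at least $1/n$, so the optimum of $\mathbb E X_S^{1/\rho}$ is at least $n^{-1/\rho}$.

**General $\rho$.** Apply Theorem 3 with $u(x)=\min\{1,x^{1/\rho}\}$, $\epsilon=0.1$ and $\delta=0.03\,n^{-1/\rho}$. Since $u(Kx)\le K^{1/\rho}x^{1/\rho}$, the ratio is at least $\frac12K^{-1/\rho}$.

**The case $\rho=1/2$.** We first prove a variance analogue of Lemma 2. Fix $S$, and write $X=X_S$ and $X'=X_{S\cup O}$. Explore $S$ and then the seeds $o_1,\dots,o_k$ of $O$. Let $\mathcal F_i$ be the information and $W_i$ the audience after $o_i$. Index 0 refers to $S$ alone, and $\mathcal F_{-1}$ is trivial. Put $\Delta_0=X$ and $\Delta_i=f(W_i)-f(W_{i-1})$.

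Let $d(W)=\mathbb E\,D_O(W)$, which is non-increasing in $W$. By Lemma 1,
$$M_i:=\mathbb E[X'\mid\mathcal F_i]=f(W_i)+d(W_i).$$
Given $\mathcal F_{i-1}$, the variable $X'$ is increasing and $d(W_i)$ is decreasing in the unrevealed edges. The Harris inequality gives
$$\mathrm{Cov}(d(W_i),M_i\mid\mathcal F_{i-1})=\mathrm{Cov}(d(W_i),X'\mid\mathcal F_{i-1})\le0 .$$
Therefore $\mathrm{Var}(M_i\mid\mathcal F_{i-1})\le\mathrm{Cov}(\Delta_i,M_i\mid\mathcal F_{i-1})$. Taking $i=0$, and using Cauchy-Schwarz for $i\ge1$, we obtain
$$\mathrm{Var}\,M_0\le\mathrm{Cov}(X,M_0),\qquad\mathrm{Var}(M_i\mid\mathcal F_{i-1})\le\mathrm{Var}(\Delta_i\mid\mathcal F_{i-1}).\tag{7}$$

Now split $\mathrm{Var}(X+\Delta_i)$ by conditioning on $\mathcal F_0$. Over $i=1,\dots,k$, the conditional means average to $qX+M_0/k$. Variance is convex, and further conditioning cannot increase the expected conditional variance. So
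$$\frac1k\sum_{i=1}^k\mathrm{Var}(X+\Delta_i)\ \ge\ \mathrm{Var}\Big(qX+\frac{M_0}k\Big)+\frac1k\sum_{i=1}^k\mathbb E\,\mathrm{Var}(\Delta_i\mid\mathcal F_{i-1}).$$
By (7) and $2q+1/k\ge1$, the first term is at least $q^2\,\mathrm{Var}X+\frac1k\mathrm{Var}M_0$. By (7) and $M_k=X'$, the second is at least $\frac1k(\mathrm{Var}X'-\mathrm{Var}M_0)$. Thus
$$\frac1k\sum_{i=1}^k\mathrm{Var}(X+\Delta_i)\ \ge\ q^2\,\mathrm{Var}X+\frac1k\mathrm{Var}X'.\tag{8}$$

Let $\nu=\bar a\,\mathbb EX_O$. We run Algorithm 1 with
$$\Gamma(Z)=\nu^2+\min_{z\ge0}\big(\mathbb E(Z+z)^2-2\nu z\big)=\mathrm{Var}Z+\phi(\mathbb EZ),$$
where $\phi(x)=2\nu x+(x-\nu)_+^2$. The first form shows that $\Gamma$ is monotone on non-negative variables and that $\Gamma(Z)\le\nu^2+\mathbb EZ^2$. Also, $\Gamma(0)=0$, and $\phi$ is convex with slope at least $2\nu$.

Since $X_{S\cup\{o_i\}}\ge X+\Delta_i$, these facts and (8) give, for every $a\ge0$,
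$$\frac1k\sum_{i=1}^k\Gamma(aX_{S\cup\{o_i\}})\ \ge\ \Gamma(qaX)+\frac1k\big(a^2\,\mathrm{Var}X'+2a\nu\,\mathbb EX'\big).$$
Expanding $\mathrm{Var}(aX'-\bar aX_O)\ge0$ and using $X'\ge X_O\ge0$, we get
$$a^2\,\mathrm{Var}X'+2a\nu\,\mathbb EX'\ \ge\ 2a\bar a\,\mathbb E[X'X_O]-\bar a^2\,\mathrm{Var}X_O\ \ge\ 2a\bar a\,\mathbb EX_O^2-\bar a^2\,\mathrm{Var}X_O .$$
Apply these bounds at each step of Algorithm 1 and sum:
$$\nu^2+\mathbb EX_{S_k}^2\ \ge\ \Gamma(X_{S_k})\ \ge\ 2\bar a^2\,\mathbb EX_O^2-\bar a^2\,\mathrm{Var}X_O\ =\ \bar a^2\,\mathbb EX_O^2+\nu^2 .$$
Hence $\mathbb EX_{S_k}^2\ge(1-1/e)^2\,\mathbb EX_O^2$.

The value $\nu\in[0,1]$ is unknown, but $\Gamma$ is 2-Lipschitz in $\nu$ on variables in $[0,1]$. We try all multiples of $\delta$, estimate $\Gamma$ within $\delta$, and keep the output with the best estimated second moment. The total loss is $O(k\delta)$. Since the optimum is at least $n^{-2}$, it suffices to take $\delta$ to be a small constant times $\epsilon/(kn^2)$. ∎

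### H. Proof of Lemma 4

**Lower bound.** Let $S=\bigcup_iS_i$, and define $H_i$ and $\lambda_i$ as follows.

- If $B_i$ is viral, $H_i=\max_{s\in S_i}F_{B_i}(Y(\{s\}))$ (zero if $S_i$ is empty) and $\lambda_i=1$.
- If $B_i=\{c\}$ is typical, $H_i=F_{B_i}(b)$ and $\lambda_i=\min\{1,Y_c(S_i)/b_c\}$.

In both cases, $F_{B_i}(Y(S))\ge\lambda_iH_i$ and $\lambda_i\in[0,1]$. Since $F$ is the minimum or the product of the $F_{B_i}$,
$$F(Y(S))\ \ge\ \int\prod_i\lambda_i\mathbf 1[H_i>t_i]\,d\mu(t).$$
The $i$-th factor is non-negative and increasing, and its mean is $T_{B_i}(t_i,S_i)$. The Harris inequality proves the first claim.

**Upper bound.** Explore the seeds of $O$ in a fixed order. The nodes newly activated by $o$ are spanned by a live tree rooted at $o$, which may be empty. These trees are disjoint. Let $w_c(o)$ be $\alpha_c$ times the number of nodes of $V_c$ in the tree of $o$, and put
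$$Z_c=\max\{b_c,\ \max_ow_c(o)\}.$$

Define a random pattern $\Pi$. If $b_c>\max_ow_c(o)$, the block $\{c\}$ is typical. Otherwise, assign $c$ to the first seed maximizing $w_c$. Communities assigned to the same seed form a viral block, and that seed is its *leader*. There are at most $C$ leaders.

For each $c$, divide the trees of the non-leaders into consecutive groups, closing a group when its total $w_c$ exceeds $b_c$. Let $N_c$ be the number of closed groups. A closed group has weight at most $2Z_c$, and the remainder has weight at most $Z_c$. Thus $Y_c(O)\le(C+1+2N_c)Z_c$. By monotonicity and homogeneity,
$$F(Y(O))\le\Big(C+1+2\sum_cN_c\Big)F(Z).\tag{9}$$

Fix $\pi$, $t$, $c$ and an integer $j\ge0$. Consider the event that $\Pi=\pi$, that $N_c\ge j$, and that $F_{B_i}(Z)>t_i$ for all $i$. On this event:

- For each viral $B_i$, the leader's tree certifies that $F_{B_i}(Y(\{o\}))>t_i$ for some $o\in O$. This increasing event has probability $T_{B_i}(t_i,O)$.
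- Each of $j$ closed groups certifies that $Y_c(O)>b_c$. This increasing event has probability at most $1/2$.
- For each typical $B_i=\{c'\}$, we have $F_{B_i}(b)>t_i$. Since $\Pr[Y_{c'}(O)\ge b_{c'}]\ge1/2$, this implies $2T_{B_i}(t_i,O)\ge1$.

The certificates use disjoint edges. By the BK inequality, the event has probability at most $2^{C-j}\prod_iT_{B_i}(t_i,O)$. Integrating with (1) and summing over $\pi$ gives
$$\mathbb E\big[F(Z)\,\mathbf 1[N_c\ge j]\big]\le2^{C-j}\sum_\pi U_\pi(O,\dots,O).$$
The case $j=0$ bounds $\mathbb EF(Z)$ by $2^C\sum_\pi U_\pi(O,\dots,O)$. Summing over $j\ge1$ gives the same bound for $\mathbb E[N_cF(Z)]$. Substituting into (9) proves the second claim. ∎

### I. Proof of Theorem 5

Rescale so that $\min_c\alpha_c=1$. For Cobb-Douglas, we may take every $\alpha_c=1$, since the weights only multiply the objective. In both cases $F(Y(S))\le n$.

Let $O$ be optimal. Enumerate the at most $(n+1)^C$ possible vectors $b$ and the at most $(C+1)^C$ patterns. By Lemma 4, the correct $b$ and some $\pi$ satisfy
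$$U_\pi(O,\dots,O)\ge C^{-O(C)}\,\mathbb EF(Y(O)).\tag{10}$$

We first assume $k\ge C$. Seeding one node in each community shows that the optimum is at least 1. Give each block $\lfloor k/C\rfloor\ge k/(2C)$ seeds. With this budget, greedy obtains at least a fraction $\beta=1/(3C)$ of the value of $O$ on any non-negative monotone submodular function.

**Cobb-Douglas.** Here $U_\pi=\prod_i\int_0^\infty T_{B_i}(t,S_i)\,dt$. Each factor is monotone and submodular. Running greedy on each factor gives $U_\pi(S_1,\dots,S_r)\ge\beta^CU_\pi(O,\dots,O)$.

**Perfect Complements.** The integrand $\prod_iT_{B_i}(t,S_i)$ is non-increasing, constant on $[0,1)$, and zero for $t\ge n$. Put $x_0=0$, $x_\ell=2^{\ell-1}$ for $\ell\ge1$, and $\omega_\ell=x_{\ell+1}-x_\ell$. Then
$$\tilde U=\sum_{\ell:\,x_\ell<n}\omega_\ell\prod_iT_{B_i}(x_\ell,S_i)\qquad\text{satisfies}\qquad U_\pi\le\tilde U\le2U_\pi .$$

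Let $\tau_i(\ell)$ be $T_{B_i}(x_\ell,O)$ rounded down to a power of $1/2$, or to 0 if it is below $\delta$. Each $\tau_i$ is a non-increasing sequence of length $O(\log n)$ with $O(\log(1/\delta))$ possible entries. There are only $\mathrm{poly}(n/\delta)$ such sequences, so we can enumerate $\tau_1,\dots,\tau_r$. For the correct choice,
$$\sum_\ell\omega_\ell\prod_i\tau_i(\ell)\ \ge\ 2^{-C}\big(U_\pi(O,\dots,O)-2n\delta\big).$$

For $i=1,\dots,r$ in turn, obtain $S_i$ by running greedy on
$$S\ \mapsto\ \sum_\ell\omega_\ell\Big(\prod_{h<i}T_{B_h}(x_\ell,S_h)\Big)\,T_{B_i}(x_\ell,S)\prod_{h>i}\tau_h(\ell).$$
This function is monotone and submodular, and $T_{B_i}(x_\ell,O)\ge\tau_i(\ell)$. So replacing $\tau_i$ by $T_{B_i}(\cdot,S_i)$ keeps at least a fraction $\beta$ of the sum. After all $r$ replacements,
$$U_\pi(S_1,\dots,S_r)\ \ge\ \tfrac12(\beta/2)^C\big(U_\pi(O,\dots,O)-2n\delta\big).$$

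For both utilities, Lemma 4 and (10) show that $\bigcup_iS_i$ has ratio $C^{-O(C)}$, provided $n\delta$ is a sufficiently small constant. All estimated quantities are bounded by $O(n)$ and the optimum is at least 1. Hence polynomially many simulations suffice to run the greedy steps and select the best candidate, at the cost of another factor of 2.

**Small budgets.** If $k<C$, we can list all seed sets. The optimum may be exponentially small, however, so we evaluate the sets by importance sampling instead of plain simulation. Fix $S$, and let $\mathcal E$ be the event that $R(S)$ meets every community. The utility is zero outside $\mathcal E$ and lies in $[1,n]$ on it. Plain simulation therefore identifies a near-optimal set whenever the optimum is at least $1/\mathrm{poly}(n)$, and in general it does so up to an additive error $\delta$ in time $\mathrm{poly}(n^C,1/\delta)$. We do not have an efficient importance sampler for smaller values, since this would require estimating rare reachability probabilities in directed networks. **For $k<C$, Theorem 5 is therefore claimed only up to an arbitrary inverse-polynomial additive error.** For $k\ge C$, its guarantee is purely multiplicative. ∎
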